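# ON THE MIXING AND BANDWIDTH CONDITIONS NEEDED FOR CONSISTENCY OF KERNEL TIME SERIES REGRESSION AND DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Summary

We consider weak consistency of the Nadaraya–Watson estimator at a given point for a stationary series. Near that point the design density is bounded, the regression function is continuous and the response is uniformly integrable; the mean of the density estimator stays away from zero. Let $H$ be the bandwidth volume, with $TH\to\infty$, and let $w(t)\downarrow0$.

The estimator is consistent for all such series with strong mixing coefficients at most $w$ if and only if $w(\varepsilon TH)=o(H)$ for every $\varepsilon>0$. No rate is needed if the bivariate densities are uniformly locally bounded, or if the series is $\phi$-mixing. When the maximal correlations are at most $w$, it suffices that $TH\exp\{-c\sum_1^Tw(t)/t\}\to\infty$ for some $c>(\log4)/\pi$. For slowly varying $w$, this condition is necessary for every $c<1/\pi$. Exact conditions are also found for mean square consistency of the density estimator under strong mixing.

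*Key words and phrases:* Time series, kernel estimators, mixing conditions, maximal correlation, necessary conditions, Poisson cluster processes.

## 1. Introduction

Let $X_t=(Z_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary, with $Z_t\in R^q$ and $Y_t$ scalar. We wish to estimate $m(z)=E(Y_1|Z_1=z)$ at $z=0$. Given a kernel $k$ and positive definite matrices $h_T$, put $H=H_T=\det h_T$, $K_t=k(h_T^{-1}Z_t)$ and

$$f_T=(TH)^{-1}\sum_1^TK_t,\qquad g_T=(TH)^{-1}\sum_1^TY_tK_t,\qquad m_T=g_T/f_T,$$

with $m_T=0$ if $f_T=0$. The following two assumptions are in force throughout.

**A1.1** $k$ is bounded and integrable, $\int k=1$, $h_T\to0$, $TH\to\infty$, and $\sup_{\|z\|>\delta}|k(h_T^{-1}z)|=o(H)$ for each $\delta>0$.

**A1.2** $Z_1$ has a density $f$ that is bounded near the origin.

With $C$ a generic constant, these give $E|K_1|+EK_1^2\le CH$. They also give $Ef_T\to f(0)$ if $f$ is continuous at $0$.

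Robinson [19] gave five alternative sets of mixing and bandwidth conditions for $m_T\to m(0)$ in probability and for $f_T\to f(0)$ in mean square. He left their necessity open. The table compares his conditions for $m_T$ with ours, which are obtained under the regularity assumptions A5.1–A5.3 below. Conditions involving $\varepsilon$ are required for all $\varepsilon>0$.

| Dependence | Condition in [19] | Condition here |
|---|---|---|
| $\alpha\le w$ | $\sum_1^Tw(t)=o(TH^2)$ | $w(\varepsilon TH)=o(H)$, also necessary |
| $\alpha\le w$, bounded bivariate densities | $w(\varepsilon T)=o(H^2)$ | none |
| $\phi\le w$ | $\sum_1^Tw(t)=o(TH)$ | none |
| $\rho\le w$ | not treated | $TH\exp\{-c\sum_1^Tw(t)/t\}\to\infty$ for some $c>(\log4)/\pi$ |

Necessity means that, for any kernel and bandwidths obeying A1.1 but violating the condition, a single process in the class makes the estimator inconsistent. The first line is a special case of an exact result for a two-parameter family of coefficients.

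The last line is the most delicate. Although $\rho$-mixing lies between strong mixing and $\phi$-mixing, it has a threshold of its own. For slowly varying $w$ the constant $(\log4)/\pi\approx0.441$ cannot be lowered below $1/\pi\approx0.318$. We do not determine the best constant within this interval.

Work since [18], [19] has mostly sought limit laws or convergence rates under a mixing rate; see [3], [8] for strong mixing and [4] for maximal correlation. Recent consistency results and deviation bounds under strong mixing are in [2, Appendix D] and [13].

Some of our sufficient conditions are close to known results. Uniform strong consistency under $\phi$-mixing is treated by Peligrad [16], and our argument in that case is her stopping-time argument from [15]. Sufficiency in the first line of the table can also be obtained by the martingale approximation of Andrews [1]. Moment bounds with a factor $\exp\{C\sum\rho(2^i)\}$ are standard ([14], [20]), and Bradley [5] showed that the series $\sum\rho(2^i)$ is critical for the central limit theorem. To our knowledge the necessity results, the conditions for general $\alpha_{rs}$, and the $\rho$-mixing threshold with its two constants are new.

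In [19], $Z_t$ and $Y_t$ may depend on a fixed number of consecutive terms of an underlying series. This shifts the mixing coefficients by a fixed lag and introduces negligible end effects. None of our conditions is affected.

## 2. Mixing conditions

Let $M_a^b$ be the $\sigma$-field generated by $X_t$, $a\le t\le b$. For $0\le r,s\le1$, following Bradley and Bryc [7], let $\alpha_{rs}(t)$ be the least constant such that

$$|P(AB)-P(A)P(B)|\le\alpha_{rs}(t)P(A)^rP(B)^s,\qquad A\in M_{-\infty}^0,\ B\in M_t^\infty .$$

The three coefficients of [19] are $\alpha=\alpha_{00}$, $\phi=\alpha_{10}$ and $\psi=\alpha_{11}$. We write $\gamma=1-r-s$. Let $\rho(t)$ be the maximal correlation between $M_{-\infty}^0$ and $M_t^\infty$.

We use the standard facts ([6]) that $\alpha\le\alpha_{rs}$, that $\alpha\le\rho\le2\phi^{1/2}$, and that

$$|\mathrm{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha(t)\tag{2.1}$$

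when $U$ and $V$ are measurable with respect to these two $\sigma$-fields.

Throughout, $w(1)\ge w(2)\ge\cdots$ tends to zero, $w(x)=w(\lceil x\rceil)$, and $\Lambda(n)=\sum_1^nw(t)/t$. We shall choose among the following conditions.

**A2.1** $w(\varepsilon TH)=o(H^\gamma)$ for every $\varepsilon>0$.

**A2.2(c)** $TH\exp\{-c\Lambda(T)\}\to\infty$.

**A2.3** $\sum_1^T\min\{w(t),H\}=o(TH^2)$.

**A2.4** $w(\varepsilon T)=o(H^2)$ for every $\varepsilon>0$.

**A2.5** For some $a$, the pairs $(Z_1,Z_{1+t})$, $t>a$, have densities that are uniformly bounded in a neighbourhood of the origin.

Put $N_n=\sum_1^n|K_t|$. Under A2.5, split each $K_t$ according as $\|Z_t\|\le\delta$ or not, and use A1.1. This gives

$$E|K_1K_{1+t}|\le CH^2\quad(t>a),\qquad EN_n^2\le C(nH+n^2H^2).\tag{2.2}$$

## 3. Some finite-sample theory

In this section $\xi_t=\xi(X_t)\in[0,1]$, $E\xi_t\le\mu$ with $\mu>0$, and $S_n=\sum_1^n\xi_t$. We also write $G(y)=P(S_n>y)$.

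**LEMMA 3.1.** *If $\phi(g)\le1/4$, then $ES_n^2\le8n\mu(g+4n\mu)$.*

PROOF. Let $b=g+4n\mu$ and $y\ge0$, and let $\tau$ be the first index with $S_\tau>y$. If $S_n>y+b$, then $\tau\le n$ and $\sum_{t=\tau+g}^n\xi_t>4n\mu$. Given $\tau=j$, the last event has probability at most $1/4+\phi(g)$, by Markov's inequality. Hence $G(y+b)\le G(y)/2$, and

$$ES_n^2=2\int_0^\infty yG(y)dy\le2\sum_{j\ge0}(j+1)b2^{-j}\int_0^bG(y)dy\le8bn\mu.\qquad\square$$

For $b>0$ define $\Psi(x)=\int_0^x\min(u/b,1)du$ and $D(n)=E\Psi(S_n)/n$. Then $(x-b)_+\le\Psi(x)\le x^2/(2b)$. Since $S_n^2\le nS_n$, we have $D(n)\le n\mu/(2b)$.

**LEMMA 3.2.** *For $1\le g\le n$,*

$$D(2n)\le D(n)+\frac\mu2\left\{\frac gn+\frac{n\mu}b+\alpha_{rs}(g)\Big(\frac b{n\mu}\Big)^\gamma\right\}.$$

PROOF. The function $\Psi$ is increasing and has Lipschitz constant 1. Also

$$\Psi(x+y)-\Psi(x)-\Psi(y)=\int_0^x\!\!\int_0^y\Psi''(u+v)\,dv\,du\le(x\wedge b)(y\wedge b)/b .$$

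Take $U=S_n$ and $V=S_{2n}-S_{n+g}$, which is stochastically at most $S_n$. Then

$$E\Psi(S_{2n})\le g\mu+2E\Psi(S_n)+b^{-1}\int_0^b\!\!\int_0^bP(U>u,V>v)\,du\,dv .$$

The integrand is at most $G(u)G(v)+\alpha_{rs}(g)G(u)^rG(v)^s$. By Jensen's inequality $\int_0^bG^r\le b^{1-r}(n\mu)^r$, and likewise for $s$. Divide by $2n$. $\square$

The next bound is of Rosenthal type. What matters is that the constant in the exponent is explicit and vanishes linearly as $p\downarrow1$.

**LEMMA 3.3.** *Let $\rho\le w$, $1<p\le2$ and $c>(2^p-2)/\pi$. Then, with $C$ depending only on $p$, $c$ and $w$,*

$$ES_n^p\le C\{n\mu e^{c\Lambda(n)}+(n\mu)^p\}.$$

PROOF. We first show that, for nonnegative $x_i$,

$$\Big(\sum x_i\Big)^p\le\sum x_i^p+(2^p-2)\sum_{i<j}(x_ix_j)^{p/2}.\tag{3.1}$$

The case of two terms is known (cf. [9]). To check it, take $x=e^u$ and $y=e^{-u}$, $u\ge0$. The derivative of $(x+y)^p-x^p-y^p$ in $u$ is $p\{(x+y)^{p-1}(x-y)-x^p+y^p\}$. This expression is homogeneous in $(x,y)$. When $x+y=1$ it equals $pxy\{\chi(x)-\chi(y)\}$, where $\chi(z)=(1-z^{p-1})/(1-z)$ is nonincreasing. So the derivative is nonpositive, and the maximum $2^p-2$ occurs at $u=0$.

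For more terms, subadditivity of $y\mapsto(x+y)^{p-1}-x^{p-1}$ gives

$$\Big(\sum x_i\Big)^p-\sum x_i^p\le\sum_{i\ne j}x_i\{(x_i+x_j)^{p-1}-x_i^{p-1}\}=\sum_{i<j}\{(x_i+x_j)^p-x_i^p-x_j^p\},$$

and (3.1) follows.

Fix an integer $L\ge2$ and $\varepsilon\in(0,1)$. Given $n$, let $g=\lceil n^{1-\varepsilon}\rceil$. Let $B_i$, $i\in\mathbb Z$, be the sums of $\xi_t$ over successive blocks of length $n$ separated by gaps of length $g$, with $B_1=S_n$. Since $\xi_t\ge0$, we have $ES_n^p\ge[n/g]ES_g^p$, so $\|S_g\|_p\le4n^{-\varepsilon/2}\|B_1\|_p$. By Minkowski's inequality,

$$ES_{Ln}^p\le(1+Cn^{-\varepsilon/2})E(B_1+\cdots+B_L)^p.\tag{3.2}$$

Put $W_i=B_i^{p/2}$ and $\sigma=EW_i^2=ES_n^p$, and note that $(EW_i)^2\le(n\mu)^p$. We use the weights $b_i=4^{-i}\binom{2i}i$ from Landau's bound for partial sums of a bounded power series [11]. They satisfy $\sum_{i+j=l}b_ib_j=1$, and $b_i^2\le1/(\pi i)$ for $i\ge1$. Define

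$$U=\sum_{i=0}^{L-1}b_iW_{-i},\qquad V=\sum_{i=0}^{L-1}b_iW_{1+i}.$$

These have equal variances, which are at most $\sigma\{2+\pi^{-1}\log L+L^2w(g)\}$. As all the $W_i$ are nonnegative,

$$\sum_{l=1}^LEW_0W_l\le EUV\le w(g)\sigma\{2+\pi^{-1}\log L+L^2w(g)\}+L^2(n\mu)^p.\tag{3.3}$$

Let $d_i=L^{-i}ES_{L^i}^p$ and $w_i=w(L^{i(1-\varepsilon)})$. From (3.1)–(3.3),

$$d_{i+1}\le\kappa_id_i+CL^{i(p-1)}\mu^p,$$

$$\kappa_i=(1+CL^{-i\varepsilon/2})\{1+(2^p-2)w_i(2+\pi^{-1}\log L+L^2w_i)\}.$$

Since $\kappa_i\to1$, we have $\prod_{i<l<N}\kappa_l\le CL^{(N-i)(p-1)/2}$. Together with $d_0\le\mu$ this yields

$$d_N\le\mu\prod_{i<N}\kappa_i+CL^{N(p-1)}\mu^p .$$

Comparison with $\int w(y)dy/y$ shows that $\sum_{1\le i<N}w_i\le\Lambda(L^N)/\{(1-\varepsilon)\log L\}$. Also $L^2w_i\le1$ for all large $i$. Therefore

$$\prod_{i<N}\kappa_i\le C\exp\left\{\frac{(2^p-2)(3+\pi^{-1}\log L)}{(1-\varepsilon)\log L}\Lambda(L^N)\right\}.$$

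For large $L$ and small $\varepsilon$ the coefficient of $\Lambda(L^N)$ is below $c$. This proves the lemma for $n=L^N$. For $L^{N-1}<n\le L^N$, use $S_n\le S_{L^N}$ and $\Lambda(L^N)\le\Lambda(n)+C$. $\square$

## 4. Consistency of $f_T$

For an individual strongly mixing process, the question is whether a short stretch of the sample can carry an appreciable share of the kernel weight. Define

$$\Delta_T(\delta,\eta)=(\delta TH)^{-1}E(N_{[\delta T]}-\eta TH)_+ .$$

**A4.1** $\lim_{\delta\downarrow0}\limsup_{T\to\infty}\Delta_T(\delta,\eta)=0$ for every $\eta>0$.

The following criterion is in the spirit of the link between relative stability and uniform integrability for a fixed sequence [21].

**THEOREM 4.1.** *Let $X_t$ be strongly mixing.*

(a) *Let A4.1 hold, and let $V_t=V(X_t)$ be integrable with*

$$\lim_{M\to\infty}\limsup_{T\to\infty}H^{-1}E\{|V_1K_1|I(|V_1|>M)\}=0.\tag{4.1}$$

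*Then $(TH)^{-1}\sum_1^T(V_tK_t-EV_tK_t)\to0$ in $L_1$. In particular $E|f_T-Ef_T|\to0$.*

(b) *If $k\ge0$ and $f_T-Ef_T\to0$ in probability, then A4.1 holds.*

PROOF. (a) By (4.1) and scaling we may suppose $|V_t|\le1$. Fix an integer $L$ and put $n=[T/L]$. Let $B_1,\dots,B_L$ be the sums of $V_tK_t/(TH)$ over consecutive blocks of length $n$. The remaining terms contribute $O(L/T)$ in $L_1$.

Let $B_i'$ be the point of $[-\eta,\eta]$ nearest to $B_i$. Then $\sum E|B_i-B_i'|\le\Delta_T(1/L,\eta)$, and $EB_i'^2\le\eta E|B_i|\le C\eta/L$. Applying (2.1) to non-adjacent blocks,

$$\mathrm{Var}\Big(\sum B_i'\Big)\le3C\eta+4L^2\eta^2\alpha(n).$$

The upper limit of the $L_1$ norm in question is thus at most $C\eta^{1/2}+2\limsup_T\Delta_T(1/L,\eta)$. Let $L\to\infty$ and then $\eta\to0$.

(b) Since $f_T\ge0$ and $Ef_T$ is bounded, $E|f_T-Ef_T|=2E(Ef_T-f_T)_+\to0$. So the $f_T$ are uniformly integrable. For $\delta<1/2$ put

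$$U_T=N_{[\delta T]}/(TH),\qquad U_T'=(N_T-N_{[\delta T]+[\sqrt T]})/(TH).$$

These are also uniformly integrable, and $f_T-U_T-U_T'\to0$ in $L_1$. Any subsequential limit in law of $(U_T,U_T')$ has independent components, by strong mixing, and their sum is constant. The first component is therefore a constant, which is at most $C\delta$. Hence $E(U_T-\eta)_+\to0$ whenever $C\delta<\eta$. $\square$

For convergence in mean square we have the following. Case (ii) is Robinson's, and case (i) is also a consequence of Rio's covariance inequality [17]. Both are shown to be exact in Section 6.

**THEOREM 4.2.** *Let $f$ be continuous at $0$. Then $E\{f_T-f(0)\}^2\to0$ in each of these cases:*

(i) *$\alpha\le w$ and A2.3 holds;*

(ii) *$\alpha\le w$, and A2.4 and A2.5 hold;*

(iii) *$\phi(t)\to0$;*

(iv) *$\rho(t)\to0$ and A2.5 holds;*

(v) *$\rho\le w$ and A2.2(c) holds for some $c>2/\pi$.*

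PROOF. Only the variance needs attention. In case (i), use $|\mathrm{Cov}(K_1,K_{1+t})|\le C\min\{w(t),H\}$. In case (ii), (2.1) and (2.2) give $\mathrm{Var}f_T\le C\{(TH)^{-1}+\varepsilon+w(\varepsilon T)/H^2\}$.

In cases (iii)–(v), $\rho(t)\to0$. Lemma 3.1, (2.2) and Lemma 3.3 with $p=2$, respectively, give

$$\limsup_T(TH)^{-2}EN_{[T/L]}^2\le C/L^2$$

with $C$ free of $L$. Take the blocks $B_i$ of the last proof with $V_t=1$. The remaining terms are uniformly $O(L/(TH))$, and $\mathrm{Var}(\sum B_i)\le\{3L+L^2\rho([T/L])\}EB_1^2$. So $\limsup\mathrm{Var}f_T\le3C/L$ for every $L$. $\square$

## 5. Consistency of $m_T$

We add three assumptions.

**A5.1** $E|Y_1|<\infty$ and $m(z)$ is continuous at $0$.

**A5.2** (4.1) holds with $V_t=Y_t$.

**A5.3** $\liminf Ef_T>0$.

A5.3 is inequality (5.2) of [19]. It holds if $f$ is continuous and positive at $0$, or if $k\ge0$ and $f$ is bounded away from zero near $0$. Given A5.1, A5.2 holds if

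$$\sup_{\|z\|\le\delta}E\{|Y_1|I(|Y_1|>M)\,|\,Z_1=z\}\to0\qquad(M\to\infty)$$

for some $\delta>0$, which is the property on which the proof in [19] rests.

The moment assumption printed in [19], continuity of $E(|Y_1-m(Z_1)|\,|Z_1=z)$, is not enough even for independent data. Let $Z_t$ be uniform on $[-\frac12,\frac12]$, let $k$ be the indicator of that interval, and let $h_T=T^{-1/2}$. Given $Z_t$, let $Y_t=Z_t^{-2}$ with probability $Z_t^2$ and $Y_t=0$ otherwise. Then $m\equiv1$ and the conditional absolute moment is $2(1-z^2)$. Yet $P(m_T\ne0)\le Th_T^3/12\to0$.

**THEOREM 5.1.** *Let A5.1–A5.3 hold. Then $m_T\to m(0)$ in probability, and $E|f_T-Ef_T|\to0$, whenever $X_t$ is strongly mixing and satisfies A4.1. This is so in each of these cases:*

(i) *$\alpha_{rs}\le w$ with $r+s<1$, and A2.1 holds;*

(ii) *$\alpha(t)\to0$ and A2.5 holds;*

(iii) *$\phi(t)\to0$;*

(iv) *$\alpha_{rs}(t)\to0$ with $r+s>1$;*

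(v) *$\rho\le w$ and A2.2(c) holds for some $c>(\log4)/\pi$.*

PROOF. For small $\delta$,

$$|Eg_T-m(0)Ef_T|\le C\sup_{\|z\|\le\delta}|m(z)-m(0)|+o(1)\{E|Y_1|+|m(0)|\},$$

so the left side tends to zero. By Theorem 4.1, $g_T-m(0)f_T$ and $f_T-Ef_T$ tend to zero in $L_1$. With A5.3 this gives the first assertion.

Each of the five cases implies strong mixing, so it remains to verify A4.1. That condition is unchanged when $N_n$ is multiplied by a constant. We may therefore replace $N_n$ by $S_n$, with $\xi_t=|K_t|/\sup|k|$ and $\mu$ a constant multiple of $H$. Put $b=\eta TH$.

*Cases* (ii) *and* (iii). By (2.2) or Lemma 3.1, $ES_n^2\le C(nH+n^2H^2)$. Since $(x-b)_+\le x^2/b$, we get $\Delta_T\le C\{b^{-1}+\delta/\eta\}$.

*Case* (v). As $p\downarrow1$, $(2^p-2)/(p-1)\to\log4$. Choose $p\in(1,2]$ with $(2^p-2)/\pi<c(p-1)$. Lemma 3.3 and the inequality $(x-b)_+\le x^p/b^{p-1}$ give

$$\Delta_T\le C\{(e^{c\Lambda(T)}/b)^{p-1}+(\delta/\eta)^{p-1}\}.$$

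The first term tends to zero by A2.2(c).

*Cases* (i) *and* (iv). For $\varepsilon\in(0,1)$ put $g=\lceil\varepsilon^2TH\rceil$ and $n_0=\lceil\varepsilon TH\rceil$. Let $n_1$ be the least number of the form $2^in_0$ that is at least $\delta T$. For large $T$, $n_0<n_1\le2\delta T$. Summing Lemma 3.2 over $n=n_0,2n_0,\dots,n_1/2$,

$$\Delta_T\le\frac{2D(n_1)}H\le C\Big\{\frac{n_0}b+\frac g{n_0}+\frac\delta\eta+\alpha_{rs}(g)\sum_n\Big(\frac{\eta T}n\Big)^\gamma\Big\}.$$

If $\gamma>0$, the sum is $O(H^{-\gamma})$, while $\alpha_{rs}(g)=o(H^\gamma)$. If $\gamma<0$, the sum is bounded, while $\alpha_{rs}(g)\to0$. Thus $\limsup_T\Delta_T\le C(\varepsilon/\eta+\varepsilon+\delta/\eta)$. Let $\varepsilon\to0$ and then $\delta\to0$. $\square$

Combining this with Theorem 4.1(b) gives a further conclusion. For $k\ge0$ and any strongly mixing process satisfying A5.1–A5.3, convergence of $f_T-Ef_T$ to zero in probability already implies consistency of $m_T$.

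Each of the five mixing and bandwidth conditions in Theorem 5.1 of [19] falls under (i), (ii) or (iii). For (i), note that $\sum_1^Tw(t)\ge[\varepsilon TH]\,w(\varepsilon TH)$.

To illustrate, let $\alpha(t)\le t^{-\theta}$ and $H=T^{-\nu}$, $0<\nu<1$. Then [19] requires $\nu<\min(\theta,1)/2$, whereas A2.1 is $\nu<\theta/(1+\theta)$. Under A2.5, [19] requires $\nu<\theta/2$, whereas we allow every $\nu<1$. For geometric $w$, A2.1 is $TH/\log T\to\infty$.

## 6. Necessity of the conditions

**THEOREM 6.1.** *Let $k$ and $h_T$ satisfy A1.1. In each case below there is a stationary process with $X_t$ uniform on $[-\frac12,\frac12]^q\times[-1,1]$ and with the stated properties. In particular $f(0)=1$, $m\equiv0$, and A1.2 and A5.1–A5.3 hold.*

(a) *Suppose $r+s<1$ and A2.1 fails. Then $\alpha_{rs}\le w$, and neither $m_T$ nor $f_T$ is weakly consistent.*

(b) *Suppose $w$ is slowly varying and A2.2(c) fails for some $c\in(0,1/\pi)$. Then $\rho\le w$, and neither $m_T$ nor $f_T$ is weakly consistent.*

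(c) *Suppose A2.3 fails. Then $\alpha\le w$, and $f_T$ is not consistent in mean square.*

(d) *Suppose A2.4 fails. Then $\alpha\le w$, A2.5 holds, and $f_T$ is not consistent in mean square.*

PROOF. In every case the hypothesis forces $w(t)>0$ for all $t$.

*Step 1: the construction.* Choose $c_0>0$ and a bounded set $Q$, bounded away from the origin, with volume $0<|Q|\le1$ and $k\ge c_0$ on $Q$. Put $\beta=\int_Qk$.

Choose a subsequence $T_j$ along which the relevant condition fails, in the quantitative form stated in Step 3 or Step 4. Write $h_j$, $H_j$ for $h_{T_j}$, $H_{T_j}$. By A1.1 we can thin the subsequence so that the sets $h_jQ$ are disjoint and lie in $[-\frac12,\frac12]^q$, $\sum H_j\le1/2$, and

$$\sum_{i>j}H_i\le\min\{H_j/j,\,w(T_j)\},\qquad|k(h_j^{-1}z)|\le H_j/j\quad(z\in h_iQ,\ i<j).\tag{6.1}$$

Let $\theta>0$ be small, with $\theta\le1/2$ and $\theta\beta<1$. Put $\theta_j=\theta$ in (a)–(c) and $\theta_j=\theta H_j$ in (d). Let $P_0$ be the uniform law in the theorem. Define $E_j=h_jQ\times[1-2\theta_j,1]$, and let $E_0$ be the complement of $\bigcup_{j\ge1}E_j$. Set

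$$\omega_j=P_0(E_j)=\theta_j|Q|H_j,\qquad\lambda_j=\log\frac{1-\omega_1-\cdots-\omega_{j-1}}{1-\omega_1-\cdots-\omega_j}.$$

Then $\omega_j\le\lambda_j\le2\theta_jH_j$ and $\exp(-\sum\lambda_j)\ge1/2$.

Call a nonempty finite subset of $\mathbb Z$ a *cluster*. For each $j$ we shall specify a shift-invariant measure $\nu_j$ on clusters that gives mass $\lambda_j$ to those containing $0$. Let $\Pi_j$ be independent Poisson processes with intensities $\nu_j$. Let $J_t$ be the least $j$ for which $t$ lies in a cluster of $\Pi_j$, with $J_t=0$ if there is none. Given all the $\Pi_j$, draw the $X_t$ independently with laws $P_0(\cdot|E_{J_t})$. Since $P(J_t=j)=\omega_j$ for $j\ge1$, the process is stationary with marginal law $P_0$.

*Step 2: a reduction for* (a) *and* (b). Suppose that the process is strongly mixing and that

$$\sup_j\nu_j\{\text{clusters meeting }[1,T_j]\}<\infty.\tag{6.2}$$

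We show that both estimators are then inconsistent. By (6.2), the event $\Omega_j$ that no cluster of $\Pi_j$ meets $[1,T_j]$ has probability bounded away from zero.

Take $T=T_j$ and split the sums defining $f_T$ and $g_T$ according to the value of $J_t$. Terms with $J_t=j$ are absent on $\Omega_j$. Terms with $J_t\notin\{0,j\}$ contribute $O(1/j)$ in $L_1$, by (6.1). Given the $J_t$, the terms with $J_t=0$ are independent and identically distributed, and their contribution has variance $O(1/(TH))$. Their number divided by $T$ tends to $P_0(E_0)$, by the ergodic theorem. Finally,

$$H^{-1}EK_1I(X_1\in E_0)\to1-\theta\beta,\qquad H^{-1}EY_1K_1I(X_1\in E_0)\to-\theta(1-\theta)\beta .$$

So on $\Omega_j$ we have $f_T=1-\theta\beta+o_p(1)$ and $m_T=-\theta(1-\theta)\beta/(1-\theta\beta)+o_p(1)$, as required.

*Step 3: interval clusters, and proofs of* (a), (c), (d). Let $v_j$ be nonincreasing on $\{0,1,\dots\}$, with $v_j(0)=1$ and $v_j(T_j)=0$. Let $\nu_j$ give mass $\lambda_j\{v_j(l-1)-v_j(l)\}/l$ to each interval of $l$ consecutive integers. The mass $\Gamma_j(t)$ of the intervals containing both $0$ and $t$ is at most $\lambda_jv_j(t)$. We claim that, for $\gamma>0$ and $t\ge1$,

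$$\alpha_{rs}(t)\le2\Big\{\sum_j\lambda_jv_j(t)\Big\}^\gamma.\tag{6.3}$$

Let $\mathcal G$ be generated by the clusters that contain both $0$ and $t$, and let $\Omega$ be the event that there is at least one. Then $P(\Omega)\le\min\{1/2,\sum\lambda_jv_j(t)\}$. Events $A\in M_{-\infty}^0$ and $B\in M_t^\infty$ are conditionally independent given $\mathcal G$.

Off $\Omega$, $P(A|\mathcal G)$ equals a constant $u_0$. Put $U=P(A|\mathcal G)-u_0$. Then $|U|\le I_\Omega$ and

$$E|U|\le P(A\Omega)+u_0P(\Omega)\le P(A\Omega)+u_0P(\Omega^c)=P(A).$$

Define $V$ from $B$ in the same way, so that $P(AB)-P(A)P(B)=\mathrm{Cov}(U,V)$. By Hölder's inequality, both $E|UV|$ and $E|U|E|V|$ are at most $P(A)^rP(B)^sP(\Omega)^\gamma$. This proves (6.3).

For (a), there are $\varepsilon\in(0,1]$ and $\kappa>0$ such that $w(l_j)\ge\kappa H_j^\gamma$, where $l_j=\lceil\varepsilon T_jH_j\rceil$. Take $v_j(t)=I(t<l_j)$. Given $t$, let $j$ be least with $l_j>t$. By (6.1) and (6.3),

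$$\alpha_{rs}(t)\le2(4\theta H_j)^\gamma\le2(4\theta)^\gamma w(t)/\kappa ,$$

which is at most $w(t)$ for small $\theta$. The mass in (6.2) is $\lambda_j(T_j+l_j-1)/l_j\le4\theta/\varepsilon$. So (a) follows from Step 2.

For (c) and (d) we bound the variance from below at $T=T_j$. Let $I_t$ indicate that $t$ lies in a cluster of $\Pi_j$. Then $E(K_t|\Pi_j)=a_1I_t+a_0(1-I_t)$ for constants $a_0$, $a_1$, and $|a_0|\le CH_j$. Given $I_t=1$, we have $1\le J_t\le j$, and $J_t=j$ with probability at least $1/2$. Thus $a_1\ge c_0/2-H_j/j$. Further,

$$\mathrm{Cov}(I_0,I_t)=e^{-2\lambda_j}(e^{\Gamma_j(t)}-1)\ge\Gamma_j(t)/4 .$$

At most $2T$ intervals of length $l\le T$ meet $[1,T]$, and the sizes of their intersections with $[1,T]$ sum to $Tl$. The squares of these sizes therefore sum to at least $Tl^2/2$. It follows that $\mathrm{Var}(\sum_1^TI_t)\ge\lambda_jT\sum_{t\ge0}v_j(t)/8$. Since $\mathrm{Var}f_T\ge\mathrm{Var}E(f_T|\Pi_j)$, for large $j$

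$$\mathrm{Var}f_{T_j}\ge\frac{\theta_j}{CT_jH_j}\sum_{t\ge0}v_j(t).\tag{6.4}$$

For (c), $\sum_1^{T_j}\min\{w(t),H_j\}\ge\kappa T_jH_j^2$ for some $\kappa>0$. Take $v_j(t)=\min\{w(t+1)/H_j,1\}$ for $1\le t<T_j$. Then (6.4) is at least $\theta\kappa/C$. If $j$ is least with $T_j>t$, then (6.1) and (6.3) give $\alpha(t)\le4\theta\{w(t)+w(T_j)\}\le8\theta w(t)$. Take $\theta\le1/8$.

For (d), $w(l_j)\ge\kappa H_j^2$ with $l_j=\lceil\varepsilon T_j\rceil$, for some $\varepsilon\in(0,1]$ and $\kappa>0$. Take $v_j(t)=I(t<l_j)$. Then (6.4) is at least $\theta\varepsilon/C$. As in (a), $\alpha(t)\le8\theta w(t)/\kappa\le w(t)$ for small $\theta$.

To check A2.5 in (d), put $H_0=1$. Because $\lambda_j\le2\theta H_j^2$ and the $\Pi_j$ are independent, $P(J_1=i,J_{1+t}=j)\le CH_iH_j$ for all $i,j\ge0$. Given $J_t=j$, the density of $Z_t$ is at most $C/H_j$, and for $j\ge1$ it vanishes off $h_jQ$. The sets $h_jQ$ are disjoint, so at any point the density of $(Z_1,Z_{1+t})$ is a sum of at most four uniformly bounded terms.

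*Step 4: renewal clusters, and proof of* (b). Here $T_jH_j\le C\exp\{c\Lambda(T_j)\}$. Fix $\zeta\in(\pi c,1)$ and put $\tilde w=\min(\zeta w,\eta)$, where $\eta\le1/2$ is to be chosen. Slow variation gives

$$\tilde w(i)\le C(t/i)^{1/4}\tilde w(t),\qquad1\le i\le t.\tag{6.5}$$

Until $\eta$ is chosen, all constants are free of $j$, $t$ and $\eta$.

Fix $j$. Let $\chi(n)=\tilde w(n)/(\pi n)$ for $n\le T_j$, and $\chi(n)=0$ for $n>T_j$. Put

$$F(n)=\prod_{i=1}^n\{1-\chi(i)\},\qquad p(n)=\chi(n)F(n-1),\qquad F_*=F(T_j).$$

Thus $p$ is a defective distribution of total mass $1-F_*$. Since $-\log\{1-\chi(n)\}\le1/(4n)$,

$$F(i)\le(t/i)^{1/4}F(t),\qquad1\le i\le t.\tag{6.6}$$

For a cluster $\sigma$, let $W(\sigma)$ be the product of $p$ over the gaps between its consecutive points, and set $\nu_j(\sigma)=\lambda_jF_*^2W(\sigma)$. The sum of $W$ over clusters with a given largest point, or a given smallest point, is $1/F_*$. Hence the clusters containing $0$ have mass $\lambda_j$.

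Let $\sigma\subset(-\infty,0]$ have largest point $-x$. The clusters whose intersection with $(-\infty,0]$ is $\sigma$ have mass

$$\lambda_jF_*^2W(\sigma)\Big\{1+F_*^{-1}\sum_{n>x}p(n)\Big\}=\lambda_jF_*W(\sigma)F(x).\tag{6.7}$$

By shift invariance and (6.6), the mass in (6.2) is

$$\lambda_j\sum_{x=0}^{T_j-1}F(x)\le CT_jH_jF(T_j)\le CT_jH_j\exp\Big\{-\pi^{-1}\sum_1^{T_j}\tilde w(n)/n\Big\}.$$

For fixed $\eta$ the last sum is $\zeta\Lambda(T_j)+O(1)$, so (6.2) holds. It remains to prove $\rho\le w$.

Fix $t\ge1$. Let $\mathcal H_-$ consist of the functions in $L_2(\nu_j)$ that depend only on the intersection of the cluster with $(-\infty,0]$ and vanish when it is empty. Define $\mathcal H_+$ in the same way from $[t,\infty)$. We first bound inner products between these two spaces.

Let $\tau\subset[t,\infty)$ have smallest point $t+y$. As in (6.7), the clusters whose intersection with $[t,\infty)$ is $\tau$ have mass $\lambda_jF_*W(\tau)F(y)$. Those with both intersections $\sigma$ and $\tau$ have mass $\lambda_jF_*^2W(\sigma)W(\tau)R(x,y)$, where

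$$R(x,y)=p(x+y+t)+\sum_{0<i\le l<t}p(x+i)u(l-i)p(t-l+y).\tag{6.8}$$

Here $u$ is the renewal sequence of $p$, with $u(0)=1$.

For a unit vector $a\in\mathcal H_-$, put

$$\bar a(x)=\{\lambda_jF(x)\}^{1/2}F_*\sum_{\max\sigma=-x}W(\sigma)|a(\sigma)| .$$

By (6.7) and the Cauchy–Schwarz inequality, $\sum\bar a(x)^2\le1$. Define $\bar b$ likewise for a unit vector $b\in\mathcal H_+$. Then

$$|\langle a,b\rangle|\le\sum_{x,y\ge0}\bar a(x)\bar b(y)\frac{R(x,y)}{\{F(x)F(y)\}^{1/2}}.\tag{6.9}$$

The first term of (6.8) is at most $\tilde w(t)\{F(x)F(y)\}^{1/2}/\{\pi(x+y+1)\}$. By Hilbert's inequality, the matrix $1/(x+y+1)$ has norm $\pi$ on $\ell_2$. So this term contributes at most $\tilde w(t)$ to (6.9).

The second term contributes at most

$$\sum_{0<i\le l<t}e(i)u(l-i)e(t-l),\qquad e(i)^2=\sum_{x\ge0}\frac{p(x+i)^2}{F(x)}\le\frac{C\tilde w(i)^2F(i)}i.\tag{6.10}$$

By (6.5) and (6.6), for $i\le t$,

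$$e(i)\le C\tilde w(t)\{F(t)/t\}^{1/2}(t/i)^{7/8},\qquad\text{so}\qquad\sum_1^te(i)\le C\tilde w(t)\{tF(t)\}^{1/2}.$$

The renewal identity $\sum_{i=0}^nu(i)F(n-i)=1$ gives $\sum_0^nu(i)\le1/F(n)$. It also gives $(1-z)\sum u(n)z^n=1/\sum F(n)z^n$.

Kaluza's theorem [10] states that, for a positive log-convex sequence $F$ with $F(0)=1$, the coefficients of $1/\sum F(n)z^n$ after the constant term are nonpositive. Our $F$ is log-convex because $\chi$ is nonincreasing. Hence $u$ is nonincreasing, and $u(n)\le1/\{(n+1)F(t)\}$ for $n\le t$.

In each term of the sum in (6.10), one of $i$, $l-i$, $t-l$ is at least $t/3$. Bound that factor by its maximum and sum over the other two. Each of the three possibilities gives at most $C\tilde w(t)^2$. Thus (6.9) is at most

$$\varrho=(1+C\eta)\tilde w(t).$$

Now choose $\eta$ so small that $\varrho\le\min\{w(t),1\}$ for all $t$.

To pass to the process, regard all the $\Pi_j$ as one Poisson process $\Pi$ on pairs (type $j$, cluster), with intensity $\nu$. Replace $\mathcal H_\pm$ by their direct sums over $j$. The bound $|\langle a,b\rangle|\le\varrho\|a\|\|b\|$ persists.

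We use the Fock space identity [12, Theorem 1.1]. For square integrable functionals $U$, $V$ of a Poisson process with $\sigma$-finite intensity $\nu$,

$$\mathrm{Cov}(U,V)=\sum_{n\ge1}\frac1{n!}\langle\mathcal T_nU,\mathcal T_nV\rangle_{L_2(\nu^n)},\qquad\mathcal T_nU(z_1,\dots,z_n)=ED_{z_1}\cdots D_{z_n}U,$$

where $D_zU$ is the change in $U$ when the point $z$ is added.

Let $U$ be a function of $\{J_i,i\le0\}$ and $V$ a function of $\{J_i,i\ge t\}$. Adding a cluster affects $U$ only through its type and its intersection with $(-\infty,0]$, and has no effect if that intersection is empty. So $\mathcal T_nU\in\mathcal H_-^{\otimes n}$, and similarly $\mathcal T_nV\in\mathcal H_+^{\otimes n}$. The $n$th inner product is then at most $\varrho^n\|\mathcal T_nU\|\|\mathcal T_nV\|$ in modulus. Therefore

$$|\mathrm{Cov}(U,V)|\le\varrho(\mathrm{Var}\,U\,\mathrm{Var}\,V)^{1/2}.$$

Finally, the $X_i$ are conditionally independent given $\Pi$, and the conditional law of $X_i$ is determined by $J_i$. Conditioning on $\Pi$ extends the last inequality to square integrable functions of $\{X_i,i\le0\}$ and $\{X_i,i\ge t\}$. Hence $\rho(t)\le w(t)$, and Step 2 completes the proof. $\square$

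Theorems 5.1(v) and 6.1(b) give an exact answer to the question of when $\rho$-mixing permits the same bandwidths as independence.

**COROLLARY 6.1.** *Let $w$ be slowly varying. Then $m_T$ is weakly consistent for every kernel and bandwidth sequence satisfying A1.1, and every process satisfying A1.2, A5.1–A5.3 and $\rho\le w$, if and only if $\sum_1^\infty w(t)/t<\infty$.*

PROOF. If the series converges, A2.2(c) holds for every $c$. Otherwise take $k$ with compact support and $h_T$ a multiple of the identity with $H=\Lambda(T)/T$. Then A1.1 holds, but A2.2(c) fails for every $c>0$. $\square$

As an example, let $w(t)=\kappa/\log(t+1)$ and $TH=(\log T)^b$ with $b>0$. Under the assumptions of Theorem 5.1, every process with $\rho\le w$ gives a consistent $m_T$ if $b>\kappa(\log4)/\pi$. Some such process gives an inconsistent one if $b<\kappa/\pi$. Under $\phi$-mixing at the same rate, or at any rate, every $b>0$ suffices.
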